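# The Price of Acyclic Flows under Several Arc Destructions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we consider an $s-t$ path flow on a directed network in which an adversary destroys $k$ arcs. For $k=1$, Aneja, Chandrasekaran and Nair showed that the residual flow is maximized by a flow that is acyclic and maximal. We determine what these two restrictions cost when $k\ge2$. Acyclicity costs, in the worst case, exactly the factor $\rho_k=1+\lfloor k/2\rfloor\lceil k/2\rceil/(k+1)$, which the parametric method is known to guarantee. For every fixed $k\ge2$, it is also NP-hard to approximate the best acyclic flow within any smaller factor. Combining a bounded number of acyclic flows does not remove the linear loss: sums of $r$ acyclic flows can lose a factor $\Omega(k/r^7)$. Maximal flows can lose everything already for $k=2$, and we find the worst-case trade-off between flow value and residual value on $n$ nodes.

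## 1 Introduction

When flow cannot be rerouted after a failure, whatever was sent along a damaged path is lost. The flow router must then choose paths so that as much as possible survives the worst failure. Aneja, Chandrasekaran and Nair [1] solved this problem for one destroyed arc. Their solution rests on two lemmas: some optimal flow is acyclic, and some optimal flow is maximal, that is, of maximum value. It then suffices to cap all capacities at a parameter $\lambda$ and search for the best $\lambda$. We ask how far this approach can be carried when $k$ arcs are destroyed.

The general problem is NP-hard when $k$ is part of the input [6], and also for every fixed $k\ge2$ [11]. Bertsimas, Nasrabadi and Stiller [4] extended the parametric method to all $k$. Bertsimas, Nasrabadi and Orlin [3] proved that it comes within the factor

$$\rho_k=1+\frac{\lfloor k/2\rfloor\lceil k/2\rceil}{k+1}=\frac{(\lfloor k/2\rfloor+1)(\lceil k/2\rceil+1)}{k+1}$$

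of the optimum. To our knowledge this is the best published guarantee. It is shown in [3] to be tight for the value of the parametric program. That leaves room for a better choice of acyclic flow, a better decomposition into paths, or a combination of several acyclic flows. We show that the first two cannot improve $\rho_k$ at all, and that combining a fixed number of flows gains at most a constant factor.

The following network illustrates the difficulty for $k=2$. A *wide* arc has a capacity too large to matter.

| Arc | $(s,p)$ | $(p,t)$ | $(p,q)$ | $(q,p)$ | $(q,t)$ | $(s,q)$ |
|---|---|---|---|---|---|---|
| Parallel copies | 1 | 1 | 1 | 1 | 2 | 3 |
| Capacity of each | wide | wide | wide | wide | wide | 2 |

Send 2 units along each of three arc-disjoint paths that begin with an $(s,q)$ arc, and 4 units along each of the three paths that begin with $(s,p)$. At least 4 units survive any two failures. This flow uses both $(p,q)$ and $(q,p)$. If either of them is left empty, the adversary can hold the residual flow to 3. The ratio is $4/3=\rho_2$.

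In Section 2 we formulate the problem and show that $\rho_k$ is both the exact price of acyclicity and the exact approximation threshold for the best acyclic flow. Section 3 contains our main construction, which defeats sums of $r$ acyclic flows. Section 4 extends the first example to undirected networks and to node failures. In Section 5 we turn to maximal flows. Our hardness results concern these restricted classes of flows, and we claim no new hardness for the unrestricted problem.

## 2 One Acyclic Flow: Formulation and Exact Bounds

Let $G=[N,A,c]$ be a directed network with source $s$, sink $t$ and finite capacities. Parallel arcs are allowed. A *flow* $x$ assigns an amount $x_P\ge0$ to each simple $s-t$ path $P$, subject to the capacities. Its value and its *residual value* are

$$v(x)=\sum_P x_P,\qquad \omega_k(x)=\min_{D\subseteq A,\ |D|\le k}\ \sum_{P:\,P\cap D=\emptyset}x_P .$$

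Let $F^*$ and $\omega_k^*$ be their respective maxima. An algorithm returns a flow by listing its paths and their amounts. For fixed $k$, the residual value of such a list can be computed in polynomial time.

The *support* of a flow is the set of arcs carrying a positive amount. A flow is *acyclic* if its support has no directed cycle. It is *$r$-acyclic* if it is the sum, path by path, of at most $r$ acyclic flows. Let $\alpha_{k,r}$ be the largest residual value of an $r$-acyclic flow.

Let $F(\lambda)$ be the maximum flow value under the capacities $\min\{c_e,\lambda\}$, and let $\Phi_k=\max_{\lambda\ge0}(F(\lambda)-k\lambda)$. The result of [3] that we use is

$$\omega_k^*\le\rho_k\,\Phi_k. \tag{1}$$

An arc flow attaining $\Phi_k$ can be found by linear programming. After its cycles are cancelled, any path decomposition loses at most $\lambda$ per destroyed arc. Hence an acyclic flow of residual value at least $\omega_k^*/\rho_k$ can be found in polynomial time.

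Our networks are assembled from *crossings*. A crossing is a digraph that is entered at a node $p$ or $q$, and left at a node $p'$ or at $q$. We use two kinds.

* The crossing $X_0$ has two nodes, $p=p'$ and $q$, and the arcs $(p,q)$ and $(q,p)$.
* Let $H$ be a digraph with distinct nodes $s_1,t_1,s_2,t_2$. The crossing $X(H)$ consists of $H$, three new nodes $p,p',q$, and the arcs $(p,p')$, $(p,s_1)$, $(t_1,q)$, $(q,s_2)$ and $(t_2,p')$.

Call $H$ *linked* if it has node-disjoint $s_1-t_1$ and $s_2-t_2$ paths. Fortune, Hopcroft and Wyllie [8] proved that deciding this is NP-complete. Disser and Matuschke [6] used the arc-disjoint version to prove hardness for integral flows with $k=2$. In their reduction integrality keeps the two paths apart. In ours acyclicity does.

Within a crossing, a $p-q$ path is a *down turn* and a $q-p'$ path is an *up turn*. The *straight route* from $p$ to $p'$ is the trivial path in $X_0$ and the arc $(p,p')$ in $X(H)$. The straight route at $q$ is the trivial path. A crossing is *open* if it has a down turn and an up turn that are arc-disjoint. In that case we fix such a pair. A crossing is *exclusive* if none of its acyclic subgraphs contains turns of both kinds.

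**Lemma 1** *The crossing $X_0$ is open and exclusive. If $H$ is linked, then $X(H)$ is open, and the two turns can be chosen to form an acyclic graph together with $(p,p')$. If $H$ is not linked, then $X(H)$ is exclusive.*

**Proof.** The first assertion is immediate. In $X(H)$, no arc enters $p$ and none leaves $p'$. The interior of a down turn is therefore an $s_1-t_1$ path of $H$, and the interior of an up turn is an $s_2-t_2$ path of $H$. If these paths are node-disjoint, the two turns form one simple path from $p$ to $p'$, and adding $(p,p')$ creates no cycle. If they share a node, the turns contain a closed walk through that node and $q$. ■

For linked $H$ we always choose the turns as in Lemma 1. In Sections 2–4, wide arcs have capacity $2(k+1)^4$. This is at least the value of every flow we construct, so their capacity constraints hold automatically. The other arcs are called *narrow*.

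Let $k\ge2$, and put $a=\lfloor k/2\rfloor$ and $b=k+1-a$. Then $\rho_k=(a+1)b/(k+1)$. The network $S_k(X)$ consists of $a$ copies $X_1,\dots,X_a$ of a crossing $X$, with all their arcs wide and their nodes $q$ identified. To these we add $s$, $t$ and the following arcs:

* wide arcs $(s,p_i)$ and $(p_i',t)$ for $i=1,\dots,a$;
* $b$ parallel wide arcs $(q,t)$;
* $k+1$ parallel narrow arcs $(s,q)$, each of capacity $b$.

**Lemma 2** *If $X$ is open, then $S_k(X)$ has a flow of residual value at least $(a+1)b$. If $X=X(H)$ with $H$ linked, this flow is acyclic.*

**Proof.** Take $k+1$ arc-disjoint *narrow paths*, each beginning with its own $(s,q)$ arc. Of these, $b$ continue along the $(q,t)$ arcs. The other $a$ follow the up turn of a copy $X_i$ and then $(p_i',t)$. Send $b$ units on each.

For each $i$ take also $b+1$ *wide paths* beginning with $(s,p_i)$. One follows the straight route and then $(p_i',t)$. The others follow the down turn and then one of the $b$ arcs $(q,t)$. Send $(a+1)b$ units on each.

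Let $|D|\le k$. If $D$ misses a wide path, we are done. Otherwise $D$ meets the $a$ straight wide paths, which are arc-disjoint and contain no $(q,t)$ arc. So $D$ contains at most $k-a=b-1$ of the $(q,t)$ arcs, and one of them is intact. Hence, for every $i$, the set $D$ contains $(s,p_i)$ or an arc of the down turn of $X_i$. These $a$ arcs lie on no narrow path. At most $k-a$ narrow paths are therefore destroyed, and at least $a+1$ survive.

Suppose $H$ is linked. List $s$, the nodes preceding $q$ on each down turn, $q$, the nodes following $q$ on each up turn, and $t$. This is a topological order of the support. ■

**Lemma 3** *If $X$ is exclusive, then every acyclic flow in $S_k(X)$ has residual value at most $k+1$.*

**Proof.** Consider each copy $X_i$. If the support contains no down turn of $X_i$, destroy $(p_i',t)$. Otherwise it contains no up turn of $X_i$, and we destroy $(s,p_i)$.

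In both cases, no surviving path begins with $(s,p_i)$ and none ends with $(p_i',t)$. All surviving flow thus begins with a narrow arc and ends with a $(q,t)$ arc. Its amount is at most $(k+1)b$, so one of the $b$ arcs $(q,t)$ carries at most $k+1$ units of it. Destroy the other $b-1$. In total we have destroyed $a+b-1=k$ arcs. ■

**Theorem 1** *Let $k\ge2$.*

*(a) The largest ratio $\omega_k^*/\alpha_{k,1}$ over directed networks with $\omega_k^*>0$ is exactly $\rho_k$. It is attained on $\lfloor k/2\rfloor+3$ nodes.*

*(b) Fix $k$ and $1\le\rho<\rho_k$. Unless P = NP, no polynomial algorithm finds, in every directed network, an acyclic flow of residual value at least $\alpha_{k,1}/\rho$. For $\rho=\rho_k$ such an algorithm exists.*

**Proof.** The positive assertions follow from (1). For the lower bound in (a), apply Lemmas 2 and 3 to $S_k(X_0)$.

For (b), run the supposed algorithm on $S_k(X(H))$. If $H$ is linked, its output has residual value at least $(a+1)b/\rho>k+1$. Otherwise the residual value is at most $k+1$. This decides whether $H$ is linked. ■

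## 3 Sums of Several Acyclic Flows

The flow of Lemma 2 is 2-acyclic, since its narrow paths and its wide paths each form an acyclic flow. One might therefore hope that a few acyclic flows always come within a constant factor of the optimum. We show that they do not.

The construction arranges crossings in $\ell$ levels along random matchings. With both turns available, a small set of exits can be reached from nearly $2^\ell$ times as many entrances. An acyclic flow has only one turn at each crossing, and on average it connects an exit to at most $\varphi^\ell$ entrances, where $\varphi=(1+\sqrt5)/2$. We convert this difference into a gap in residual value that grows linearly with $k$ while $\ell$ stays fixed.

Two ingredients are borrowed. Assadi, Hoppenworth and Wein [2] use graphs built from 2-cycles to prove lower bounds on covers by acyclic graphs. The matrix estimate that gives $\varphi^\ell$ is the classical argument for one-way gossiping [7], [9], [10].

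Let $M_1,\dots,M_\ell$ be perfect matchings of $\{1,\dots,m\}$. For a subset $Z$, put $Z_0=Z$, and let $Z_i$ consist of $Z_{i-1}$ and the $M_i$-partners of its elements. Set $\gamma=10^{-5}$. The next lemma is a union bound of the kind that is usual for expanders.

**Lemma 4** *For every $\ell\ge1$ and every even $m\ge2^\ell$, the matchings can be chosen so that every $Z$ satisfies*
$$|Z_\ell|\ \ge\ \min\{\gamma m,\ 1.98^{\,\ell-600}\,|Z|\}.$$

**Proof.** Choose the matchings independently and uniformly. Let $Y$ be a fixed set of size $y$, where $1\le y\le\gamma m$, and let $h=\lceil y/100\rceil$. Any $h$ specified pairs all belong to a random perfect matching with probability at most $(m-2h+1)^{-h}\le(2/m)^h$. So the probability that the matching has at least $h$ pairs inside $Y$ is at most

$$\Big(\frac{ey^2}{2h}\Big)^h\Big(\frac2m\Big)^h\le\Big(\frac{100\,e\,y}{m}\Big)^h\le\Big(\frac ym\Big)^{h/2}\le\Big(\frac ym\Big)^{y/200}.$$

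The middle inequality uses $100e\sqrt\gamma<1$.

Fix $Z$ of size $z$, where $1\le z\le\gamma m$. Call step $i$ *bad for $Z$* if $|Z_{i-1}|\le\gamma m$ and $M_i$ has at least $|Z_{i-1}|/100$ pairs inside $Z_{i-1}$. The set $Z_{i-1}$ depends only on the earlier matchings and has at least $z$ elements. Also, $(y/m)^y$ is decreasing for $0<y\le m/e$. Conditional on the earlier matchings, step $i$ is therefore bad with probability at most $(z/m)^{z/200}$. Any 600 specified steps are all bad with probability at most $(z/m)^{3z}$.

There are at most $2^\ell\le m$ choices of these steps. Hence the probability that some $Z$ has 600 bad steps is at most

$$m\sum_{1\le z\le\gamma m}\Big(\frac{em}{z}\Big)^z\Big(\frac zm\Big)^{3z}
=m\sum_{1\le z\le\gamma m}\Big(\frac zm\Big)^z\Big(\frac{ez}{m}\Big)^z
\le\sum_{z\ge1}(e\gamma)^z<1,$$

where we used $(z/m)^z\le1/m$.

Fix matchings for which this event does not occur, and let $Z$ be nonempty with $|Z_\ell|\le\gamma m$. If $M_i$ has $g$ pairs inside $Z_{i-1}$, then $|Z_i|=2|Z_{i-1}|-2g$. Thus no step decreases the size, and every step that is not bad multiplies it by at least $1.98$. There are at least $\ell-600$ such steps. ■

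We now choose the parameters. Given $r\ge1$, let $\ell$ be the least positive integer with $1.98^{\,\ell-600}\ge4r\varphi^\ell$, and put $j=\lfloor r\varphi^\ell\rfloor+1$. Then

$$2j\le4r\varphi^\ell\le1.98^{\,\ell-600}\le2^\ell. \tag{2}$$

The number $\sigma=1.98/\varphi=1.2237\ldots$ satisfies $\sigma^7>4$. The minimality of $\ell$ gives $\sigma^\ell\le5\cdot1.98^{600}\,r$. Therefore

$$4^\ell\le\sigma^{7\ell}\le\gamma Kr^7,\qquad\text{where }K=(5\cdot1.98^{600})^7/\gamma. \tag{3}$$

Let $k\ge Kr^7$ and $m=2\lfloor(k+1)/(2j)\rfloor$. By (2) and (3) we have $(k+1)/(2j)\ge2^\ell$. Since $2\lfloor u\rfloor\ge u$ for $u\ge1$, it follows that

$$m\ge2^\ell,\qquad jm\le k+1\le2jm,\qquad \frac{\gamma m}{2j}\ge\frac{\gamma(k+1)}{(2j)^2}>\frac{k}{Kr^7}. \tag{4}$$

Take the matchings of Lemma 4. By (4), we may choose integers $d_1,\dots,d_m$ between $j$ and $2j$ with sum $k+1$.

For a crossing $X$, the network $E_{k,r}(X)$ has *lines* $w=1,\dots,m$. It has nodes $s$, $t$, and $[w,i]$ for every line $w$ and $0\le i\le\ell$. Flow moves from level $\ell$ down to level $0$. The network is completed in four steps.

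1. For each $i\ge1$ and each pair $\{w,w'\}\in M_i$ with $w<w'$, add a new copy of $X$. Attach it by the arcs $([w,i],p)$, $([w',i],q)$, $(p',[w,i-1])$ and $(q,[w',i-1])$.
2. Replace every arc introduced so far, including those inside the copies, by $k+1$ parallel wide arcs.
3. For each line $w$, add one wide arc $(s,[w,\ell])$, the *inlet* of $w$.
4. For each line $w$, add $d_w$ parallel wide arcs $([w,0],t)$, the *outlets* of $w$. Add also $d_w$ parallel narrow arcs $(s,[w,0])$ of capacity 1.

Step 2 does not affect exclusiveness. Note also that the only arcs leaving $[w,0]$ are outlets.

**Lemma 5** *If $X$ is open, then $E_{k,r}(X)$ has a flow of residual value at least $\gamma m$. If $X=X(H)$ with $H$ linked, this flow is acyclic.*

**Proof.** Pair the narrow arcs with the outlets to obtain $k+1$ arc-disjoint narrow paths, and send one unit on each.

Say that line $u$ *serves* line $w$ if there is a route from $[u,\ell]$ to $[w,0]$ that passes through each crossing it meets by a straight route or a chosen turn. For each such pair, fix one route and take $k+1$ arc-disjoint parallel copies of it. For each copy and each outlet of $w$, send $m$ units along the inlet of $u$, that copy, and that outlet. By the definition of $Z_\ell$, every line of $Z_\ell$ serves some line of $Z$.

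Let $|D|\le k$, and suppose that $D$ contains $y$ inlets. It has at most $k-y$ other arcs, so at least $y+1$ narrow paths survive. This suffices if $y\ge\gamma m$.

Suppose that $y<\gamma m$, and let $Z$ be the set of lines with an intact outlet. At least $y+1$ outlets are intact, so $2j|Z|\ge y+1$. Lemma 4 and (2) give

$$|Z_\ell|\ge\min\{\gamma m,\ 2j|Z|\}>y.$$

Some line $u\in Z_\ell$ therefore has an intact inlet. It serves a line with an intact outlet, and $D$ misses one of the $k+1$ copies of the corresponding route. Thus $m$ units survive.

A directed cycle of the network must lie inside one crossing. The last assertion therefore follows from Lemma 1. ■

**Lemma 6** *If $X$ is exclusive, then every $r$-acyclic flow in $E_{k,r}(X)$ has residual value at most $2j$.*

**Proof.** Consider first one acyclic flow. For $1\le i\le\ell$, define an $m\times m$ zero-one matrix $B_i$ with ones on the diagonal. Its off-diagonal entry $(w,w')$ is one when $\{w,w'\}\in M_i$ and the support contains a turn leading from line $w$ to line $w'$ in their crossing.

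Since $X$ is exclusive, $B_i$ is block diagonal after its indices are reordered, with blocks among

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

These blocks have spectral norms $1$, $\varphi$ and $\varphi$, so $\|B_i\|\le\varphi$.

If a path of the flow runs from the inlet of $u$ to an outlet of $w$, then entry $(u,w)$ of $B_\ell\cdots B_1$ is at least one. The number of such pairs $(u,w)$ is therefore at most

$$\mathbf 1^{T}B_\ell\cdots B_1\mathbf 1\le\varphi^\ell m.$$

An $r$-acyclic flow has at most $r\varphi^\ell m$ such pairs. So there is a line $w$ whose outlets receive flow from at most $\lfloor r\varphi^\ell\rfloor=j-1$ inlets. Destroy these inlets and all outlets of the other lines. The number of destroyed arcs is at most $(j-1)+(k+1-d_w)\le k$. Every surviving path begins with one of the $d_w\le2j$ unit arcs $(s,[w,0])$. ■

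**Theorem 2** *There is an absolute constant $K$ such that the following hold for all $r\ge1$ and $k\ge Kr^7$.*

*(a) Some directed network with $O(k)$ nodes satisfies*
$$\omega_k^*>\frac{k}{Kr^7}\,\alpha_{k,r}.$$

*(b) Fix $k$ and $r$. Unless P = NP, no polynomial algorithm finds, in every directed network, an $r$-acyclic flow of residual value at least $(Kr^7/k)\,\alpha_{k,1}$.*

**Proof.** For (a), apply Lemmas 5 and 6 and inequality (4) to $E_{k,r}(X_0)$. This network has $O(m\ell)$ nodes, and $m\ell\le mj\le k+1$.

For (b), the matchings depend only on $k$ and $r$, so $E_{k,r}(X(H))$ can be built from $H$ in polynomial time. If $H$ is linked, then $\alpha_{k,1}\ge\gamma m$, and by (4) the supposed algorithm returns a flow of residual value greater than $2j$. Otherwise Lemma 6 bounds the residual value of its output by $2j$. ■

Together with (1), part (a) shows that the worst ratio $\omega_k^*/\alpha_{k,r}$ is $\Theta(k)$ for every fixed $r$. It also shows that $\Omega(k^{1/7})$ acyclic flows are needed to guarantee any fixed positive fraction of the optimum. In part (b), the algorithm may use $r$ acyclic flows and is compared only with the best single one. The constant $K$ is very large, and we do not claim that the exponent 7 is best possible.

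## 4 Extensions

### 4.1 Undirected Networks

In an undirected network the adversary destroys $k$ edges, and a capacity bounds the total flow in both directions. Call a flow *one-way* if it uses no edge in both directions. For $k=1$, the reduction to directed networks in [1] works because some optimal flow is one-way. This is a weaker requirement than acyclicity, but it has the same price.

**Lemma 7** *For $k\ge2$, over undirected networks with $\omega_k^*>0$, the largest ratio of $\omega_k^*$ to the best residual value of a one-way flow is exactly $\rho_k$.*

**Proof.** Replacing each edge by two opposite arcs does not decrease $\omega_k^*$. The acyclic parametric flow in that directed network is one-way and puts at most $\lambda$ on each edge. So (1) gives the upper bound.

For the lower bound, take $S_k(X_0)$, replace each 2-cycle by one wide edge $p_iq$, and make all other arcs undirected. The proof of Lemma 3 applies to every one-way flow.

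Now take the flow of Lemma 2, and suppose that $D$ meets all wide paths. As before, some edge $qt$ is intact. Thus, for each $i$, the set $D$ contains either $sp_i$ or both $p_iq$ and $p_it$. The first edge lies on no narrow path, and the other two lie on the same narrow path. So the edges of $D$ at $p_i$ outnumber the narrow paths they meet. At most $k-a$ narrow paths are destroyed, and $(a+1)b$ units survive. ■

### 4.2 Node Failure

Suppose that the adversary destroys $k$ nodes other than $s$ and $t$. The common node $q$ would then be too easy a target, so we split it.

**Lemma 8** *For $k\ge2$ node failures, there is a directed network in which the optimal residual value is at least $(a+1)b$, while every acyclic flow has residual value at most $k+1$.*

**Proof.** Take nodes $u_i,p_i,q_i,w_i$ for $1\le i\le a$, and $o_h$ for $1\le h\le b$. The network is the union of the following paths, over all $i$ and $h$:

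$$\text{narrow: }\ s\,q_i\,p_i\,w_i\,t,\quad s\,o_h\,t;\qquad\quad\text{wide: }\ s\,u_i\,w_i\,t,\quad s\,u_i\,p_i\,q_i\,o_h\,t.$$

The $k+1$ arcs $(s,q_i)$ and $(s,o_h)$ have capacity $b$. All other arcs are wide.

Send $b$ units on each narrow path and $(a+1)b$ on each wide path. A set of at most $k$ nodes meeting all wide paths contains $u_i$ or $w_i$ for each $i$, so it misses some $o_h$. For each $i$ it therefore contains either $u_i$ or two nodes of the narrow path through $q_i$. The narrow paths are internally node-disjoint, so at least $a+1$ of them survive.

Given an acyclic flow, destroy $w_i$ if $(p_i,q_i)$ is empty. Otherwise $(q_i,p_i)$ is empty, and we destroy $u_i$. All surviving flow begins with a narrow arc and passes through some $o_h$. Destroying all the $o_h$ except the one carrying the least surviving flow leaves at most $k+1$ units. ■

## 5 Maximal Flows

The second lemma of [1] says that, for $k=1$, the best residual value costs nothing in flow value. Biefel, Kuchlbauer, Liers and Waldmüller [5] study this cost for general $k$ under the name *price of robustness*. We do not claim as new that the lemma can fail for $k\ge2$. The next result gives the exact worst case on $n$ nodes, which is reached already with two failures.

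**Theorem 3** *Let $k\ge2$, $n\ge4$ and $\mu=\lfloor n/2\rfloor$.*

*(a) For every $\beta\in[0,1]$, every directed network on $n$ nodes has a flow $x$ with $\omega_k(x)\ge\beta\omega_k^*$ and $v(x)\ge(1-\beta+\beta/\mu)F^*$.*

*(b) For every $\varepsilon>0$ there is an acyclic network on $n$ nodes with $\omega_k^*>0$ in which, for every $\beta\in[0,1]$, each flow with $\omega_k(x)\ge\beta\omega_k^*$ has $v(x)\le(1-\beta+\beta/\mu+\varepsilon)F^*$. In this network every maximal flow has residual value zero.*

**Proof.** (a) Among the flows of residual value $\omega_k^*$, let $x^*$ have the largest value. Adding flow on a path cannot decrease the residual value, so no $s-t$ path consists of unsaturated arcs. Let $S$ be the set of nodes reachable from $s$ by unsaturated arcs. Then $t\notin S$, and all arcs leaving $S$ are saturated.

A simple path uses at most $\min\{|S|,n-|S|\}\le\mu$ of these arcs. Hence $F^*\le\mu\,v(x^*)$. Now add $\beta x^*$ to $1-\beta$ times a maximal flow.

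(b) Take nodes $1,\dots,2\mu$, with $s=1$ and $t=2\mu$, and one isolated node if $n$ is odd. Let $T>\max\{k,k/\varepsilon\}$ be an integer. Join $i$ to $i+1$ by $T$ parallel unit arcs, and $i$ to $i+2$ by one arc of capacity $\mu T$. The unit arcs form $T$ arc-disjoint paths, so $\omega_k^*\ge T-k$.

The cut from the odd nodes to the even nodes has capacity $\mu T$. We attain this value by sending $T$ units along $1,3,\dots,i,i+1,i+3,\dots,2\mu$ for each odd $i$. Thus $F^*=\mu T$.

For even $i\le2\mu-2$, destroying $(i-1,i+1)$ and $(i,i+2)$ leaves only paths through the bundle $(i,i+1)$. In any flow $x$, each of these $\mu-1$ bundles therefore carries at least $\omega_k(x)$. They all cross the odd-even cut backwards, so

$$v(x)\le F^*-(\mu-1)\,\omega_k(x).$$

Taking $v(x)=F^*$ gives $\omega_k(x)=0$. Taking $\omega_k(x)\ge\beta(T-k)$ gives $v(x)\le(1-\beta+\beta/\mu+k/T)F^*$. ■

Finally, we impose both restrictions at once, as is done for $k=1$ in [1]. The best flow in the resulting class cannot be approximated within any factor in polynomial time, unless P = NP.

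**Theorem 4** *For every fixed $k\ge2$, it is NP-hard to decide whether a directed network has an acyclic maximal flow of positive residual value.*

**Proof.** We may assume that $H$ has an $s_1-t_1$ path, since otherwise it is not linked. Give all arcs of $X(H)$ capacity 3. Add $(s,p)$ and $(q,t)$ with capacity 3. Add also the following unit arcs: $(p,t)$, $(p',t)$, two copies of $(s,q)$, and $k-2$ copies of $(s,t)$.

All arcs leaving $s$ can be saturated: send one unit from $p$ to each of $t$, $p'$ and $q$, and forward everything to $t$. Thus $F^*=k+3$, and every maximal flow saturates $(s,p)$. At most two of these three units can leave by $(p,t)$ and $(p',t)$. So the support of every maximal flow contains a down turn.

If $H$ is not linked, the support of an acyclic maximal flow therefore contains no up turn. Destroying $(s,p)$, $(q,t)$ and the $k-2$ direct arcs leaves nothing.

If $H$ is linked, send one unit on each of the following $k+1$ arc-disjoint paths: $s\,p\,t$; $s\,q\,t$; the path from $s$ through $q$ and the up turn to $t$; and the direct arcs. Send two more units from $s$ through $p$ and the down turn to $t$. This flow is maximal, it is acyclic by Lemma 1, and its residual value is at least one. ■

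## References

[1] Aneja, Y.P., R. Chandrasekaran, and K.P.K. Nair, "Maximizing Residual Flow under an Arc Destruction," *Networks*, 38, 194–198 (2001).

[2] Assadi, S., G. Hoppenworth, and N. Wein, "Covering Approximate Shortest Paths with DAGs," arXiv:2504.11256 (2025).

[3] Bertsimas, D., E. Nasrabadi, and J.B. Orlin, "On the Power of Randomization in Network Interdiction," *Operations Research Letters*, 44, 114–120 (2016).

[4] Bertsimas, D., E. Nasrabadi, and S. Stiller, "Robust and Adaptive Network Flows," *Operations Research*, 61, 1218–1242 (2013).

[5] Biefel, C., M. Kuchlbauer, F. Liers, and L. Waldmüller, "Robust Static and Dynamic Maximum Flows," *Journal of Combinatorial Optimization*, 49, 78 (2025).

[6] Disser, Y. and J. Matuschke, "The Complexity of Computing a Robust Flow," *Operations Research Letters*, 48, 18–23 (2020).

[7] Even, S. and B. Monien, "On the Number of Rounds Necessary to Disseminate Information," *Proc. 1st ACM Symposium on Parallel Algorithms and Architectures*, 318–327 (1989).

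[8] Fortune, S., J. Hopcroft, and J. Wyllie, "The Directed Subgraph Homeomorphism Problem," *Theoretical Computer Science*, 10, 111–121 (1980).

[9] Krumme, D.W., G. Cybenko, and K.N. Venkataraman, "Gossiping in Minimal Time," *SIAM Journal on Computing*, 21, 111–139 (1992).

[10] Labahn, R. and I. Warnke, "Quick Gossiping by Multi-Telegraphs," in *Topics in Combinatorics and Graph Theory*, Physica-Verlag, 451–458 (1990).

[11] Matuschke, J., "Stronger Hardness for Maximum Robust Flow and Randomized Network Interdiction," arXiv:2511.06505 (2025).
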